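\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{ass}{\bf Assumption}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newcommand{\proofnow}{\noindent{\bf Proof: }}
\newcommand{\prooflater}[1]{\noindent{\bf Proof of #1: }}
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{A Golden-Ratio Data-Rate Theorem for Send-on-Delta Control of Output-Feedback Systems with Real Unstable Modes under Large Delay Jitter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A send-on-delta sensor transmits the output whenever it has moved by a fixed threshold, so it needs no computation at the plant side. This paper studies how many packets such a sensor must send when they carry no time stamps and suffer unknown delays of at most $J$. The plant is in output-feedback form, with globally Lipschitz $\mathcal C^1$ nonlinearities and an unknown parameter in a known compact set. Let $H$ be the sum of the positive real parts of the eigenvalues of its linearization, and let $\varphi$ be the golden ratio. For every $J$ and every accuracy, we construct an adaptive controller that achieves global practical stabilization under sufficiently small disturbances, with a packet rate arbitrarily close to $H/\ln\varphi$. Conversely, if the unstable eigenvalues are real, no threshold and no controller achieve a sufficiently fine accuracy at a rate below $H/\ln\varphi-O(J^{-1}\ln J)$. The minimal rate for large $J$ and fine accuracy thus tends to $1.44$ times the classical bound $H/\ln2$. For complex unstable eigenvalues we prove the lower bound with $2\cos(\pi/7)$ in place of $\varphi$, which leaves a gap. Only the packets of the sensor are counted, and the link to the actuator is ideal.
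\end{abstract}
\begin{IEEEkeywords}
Event-triggered control; Send-on-delta; Data-rate theorem; Adaptive output feedback; Delay jitter.
\end{IEEEkeywords}

\section{Introduction}
In a networked control system, communication is scarce, and so is computing power at the sensor. The simplest event-triggered mechanism addresses both constraints: it transmits the output each time it has changed by a fixed amount \cite{astrom,miskowicz}. The purpose of this send-on-delta rule is to save packets, so one would like to know how few packets it can work with.

For uncertain nonlinear systems, adaptive control from an intermittent output was developed in \cite{zhang}, with a dynamic filter placed next to the plant. Zuo and Zhu \cite{zuo} moved every controller component across the network, leaving only a send-on-delta detector and a zero-order hold at the plant. They proved semiglobal practical stability and counted packets in simulations. Their work raises the question studied here: how much communication does it cost to remove all computation from the plant side?

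The benchmark is the data-rate theorem. With a freely designed encoder, the critical rate is $H/\ln2$ bits per unit time, where $H$ is the sum of the positive real parts of the eigenvalues. This holds for linear plants \cite{hespanha,tatikonda} and locally for nonlinear ones \cite{nair}. Event-triggered schemes can send fewer bits because the arrival times also carry information. Kofman and Braslavsky \cite{kofman}, whose sensor is the closest to ours, showed that level-crossing sampling with exact timing stabilizes a linear plant at an arbitrarily low rate. The use of silence as a free symbol is analyzed in \cite{pearson}. The loss of timing information caused by delay is quantified in \cite{kh1,kh2,kh3}. In \cite{pearson,kh1,kh2,kh3}, however, the sensor runs an estimator or an encoder. To our knowledge, the rate that a plain send-on-delta sensor needs once timing is lost has not been determined.

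This paper determines that rate for the system class of \cite{zuo}, when the nonlinearities are globally Lipschitz and the unstable modes are real. Only the packets of the sensor are counted. With $\varphi=(1+\sqrt5)/2$, the contributions are as follows. (1) We show that the controller can shape the output so that the sensor itself produces a block code carrying nearly $\ln\varphi$ nats per packet. (2) We construct one controller, for all parameters in a known compact set, that achieves global practical stabilization at a rate arbitrarily close to $H/\ln\varphi$, where $H$ belongs to the true plant. The delay bound is arbitrary but known, and the disturbance must be small (Theorem \ref{thm:up}). (3) For real unstable modes, we prove that this rate is optimal in the limit of fine accuracy and large delay bound, over all thresholds and all causal controllers (Theorem \ref{thm:low}). Each packet carries one bit of payload, so the price relative to the data-rate theorem is exactly $\ln2/\ln\varphi\approx1.44$. (4) For an arbitrary unstable spectrum, we show that this price lies between $1.17$ and $1.45$. Its exact value for complex unstable modes is left open.

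Several ingredients have classical sources. Using the input to extract information from a fixed quantizer goes back to Delchamps \cite{delchamps}, and measuring a constrained channel by counting its words to Shannon \cite{shannon}. Our lower bound combines a new word count with the volume argument of data-rate theory. The adaptation is a switching search \cite{fu} that tries the cheapest model first, in the spirit of \cite{kumar}.

Section \ref{sec:PF} describes the plant, the network and the objective. Section \ref{sec:MR} constructs the controller and proves the lower bound. Section \ref{sec:ex} gives an example, and Section \ref{sec:con} concludes.

\section{Notations and Problem Formulation}\label{sec:PF}
\subsection{Notations}
$\mathbb N$ is the set of nonnegative integers, and $\|\cdot\|$ is the Euclidean norm unless stated otherwise. $A\in\R^{n\times n}$ has ones on the superdiagonal and zeros elsewhere, $b=[0,\dots,0,1]^{\rm T}$ and $c=[1,0,\dots,0]$. We write
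\[
\varphi=\tfrac{1+\sqrt5}{2}\approx1.618,\qquad \chi=2\cos\tfrac\pi7\approx1.802,
\]
so that $\varphi^2=\varphi+1$ and $\chi^3-\chi^2-2\chi+1=0$. The letter $C$ denotes constants that may change from line to line.

\subsection{Problem Formulation}
Consider the output-feedback system of \cite{zuo}, with a vector parameter and a disturbance,
\begin{equation}\label{eq:plant}
\dot x=Ax+\psi(y)\theta+bu+w,\qquad y=cx,
\end{equation}
where $x\in\R^n$ and $u,y\in\R$.

\begin{ass}\label{ass1}
The known function $\psi:\R\to\R^{n\times q}$ is $\mathcal C^1$ and globally Lipschitz. The unknown constant $\theta$ lies in a known compact set $\Theta\subset\R^q$. The disturbance is measurable and $\|w(t)\|\le\delta$, where $\delta>0$.
\end{ass}

The linearization at $y=0$ and its entropy are
\[
F(\theta)=A+\psi'(0)\theta c,\qquad H(\theta)=\sum_{\lambda}\max\{\operatorname{Re}\lambda,0\},
\]
where the sum runs over the eigenvalues of $F(\theta)$ with multiplicity. The function $H$ is continuous, and $(F(\theta),b,c)$ is controllable and observable. An eigenvalue is called unstable if $\operatorname{Re}\lambda>0$.

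The sensor has a threshold $\gamma>0$. It sends $y(\bar t_k)$ at the times $\bar t_0=0$ and
\begin{equation}\label{eq:sod}
\bar t_{k+1}=\inf\{t>\bar t_k:|y(t)-y(\bar t_k)|\ge\gamma\}.
\end{equation}
The points of $y(0)+\gamma\mathbb Z$ are called \emph{levels}. Since $y$ is continuous, the packets list the levels that $y$ hits, with consecutive repetitions omitted. The sensor \emph{holds} the level it sent last, and $y$ is always at distance less than $\gamma$ from that level. Each packet after the first is a step up ($+$) or down ($-$). The steps sent during a time interval form a \emph{word}.

The network delivers the packets in order, each after an arbitrary delay in $[0,J]$. Several packets may be delivered together. A \emph{controller} is any deterministic causal map from the delivered packets and their arrival times to a locally bounded measurable input. It knows $\gamma$, $\delta$ and $J$, and it has a clock.

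A controller \emph{achieves accuracy} $\epsilon$ for $\theta$ if, for every $x(0)$, every $w$ and all delays, $|y(t)|\le\epsilon$ holds for all sufficiently large $t$. If $\mathcal N(t)$ is the number of packets sent in $[0,t]$, its \emph{rate} is
\[
R=\sup_{x(0),\,w,\,\text{delays}}\ \limsup_{t\to\infty}\frac{\mathcal N(t)}t .
\]

\begin{remark}
As in \cite{zuo}, the plant side contains only the detector \eqref{eq:sod} and a zero-order hold. Unlike \cite{zuo}, we allow delay on the sensor link, we do not restrict the computations of the controller, and we do not economize on input updates.
\end{remark}

The objective is to find $R^*(\theta,J,\epsilon)$, the infimum of $R$ over all $\gamma>0$, all $\delta>0$ and all controllers that achieve accuracy $\epsilon$ for $\theta$, when $\epsilon$ is small and $J$ is large. The controllers in this infimum may depend on $\theta$. We also want to approach its limiting value without knowing $\theta$.

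\section{Main Results}\label{sec:MR}
In the first two subsections the output is measured in units of $\gamma$.

\subsection{Encoding Through the Plant}
Suppose that the output is $r+\eta$, where the controller chooses $r$ and $\eta$ is a small unknown offset. We let $r$ climb through $M$ levels while oscillating, so that the sensor steps back $a_j$ times at level $j$. The resulting word is
\begin{equation}\label{eq:word}
W(a)={+}({-}{+})^{a_1}\ {+}({-}{+})^{a_2}\cdots{+}({-}{+})^{a_M}.
\end{equation}
It has length $M+2\sum_ja_j$ and determines $a\in\mathbb N^M$. The oscillations will make $a$ depend on $\eta$. Since $\eta$ drifts, neighboring offsets must receive neighboring vectors.

\begin{lemma}\label{lem:code}
For each $K\ge2$ there are $M$, $N_K$ and distinct vectors $a^1,\dots,a^K\in\mathbb N^M$ such that consecutive vectors differ by one in exactly one coordinate, and each $W(a^i)$ has length at most $N_K$. Moreover, $N_K/\ln K\to1/\ln\varphi$ as $K\to\infty$.
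\end{lemma}
\proofnow
Let $N$ be the least odd positive integer with $\varphi^{N-1}/N\ge K$. The sum $\sum_{p<N/2}\binom{N-p}{p}$ is the $(N+1)$th Fibonacci number, which is at least $\varphi^{N-1}$. Hence $\binom{N-p}p\ge K$ for some $p$. This is the cardinality of
\[
S=\Big\{a\in\mathbb N^{N-2p}:\sum\nolimits_ja_j\le p\Big\}.
\]
Joining points at distance one makes $S$ a connected graph of degree at most $2N$. Let $l=\lceil\log_22N\rceil$. Take a spanning tree and color its edges with $2^l$ colors so that adjacent edges have different colors.

We now use the construction of \cite{batagelj}. The binary Gray code is a cycle through $\{0,1\}^l$ with $2^l$ edges. Place a copy of it on each set $\{a\}\times\{0,1\}^l$, $a\in S$. For a tree edge $aa'$ of color $i$, delete the $i$th edge of the copies over $a$ and $a'$, and join the corresponding endpoints. Each such step merges two cycles, so we end with one cycle through $S\times\{0,1\}^l$. Take $K$ consecutive vertices, $M=N-2p+l$ and $N_K=N+3l$.
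\eproof

Fix $\Delta>0$ with $K\Delta\le1/2$. Divide $[-K\Delta/2,K\Delta/2]$ into $K$ cells of length $\Delta$, numbered from left to right.

\begin{lemma}\label{lem:probe}
There is a smooth function $r:[0,1]\to[-\frac12,M+\frac12]$, equal to $\frac12$ near $0$ and to $M-\frac12$ near $1$, with the following property. Let $\eta$ be continuous, with
\[
|\eta(0)|\le(K-2)\Delta/2,\qquad|\eta(t)-\eta(0)|\le\Delta/4 .
\]
If a sensor with levels $\mathbb Z$ initially holds $0$ and observes $r+\eta$, then it sends a word $W(a^i)$, and the center of cell $i$ is within $\Delta$ of $\eta(0)$.
\end{lemma}
\proofnow
Let $f_j$ be the step function equal to $a^i_j$ on cell $i$ and to zero outside the cells. List its upward jumps $\lambda_1\ge\dots\ge\lambda_p$ and its downward jumps $\nu_1\ge\dots\ge\nu_p$ with multiplicity. Since $f_j\ge0$, we have $\lambda_m<\nu_m$, and away from the jumps
\[
f_j(\eta)=\#\{m:\lambda_m<\eta<\nu_m\}.
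\]
In stage $j=1,\dots,M$, let $r$ move monotonically between the successive values
\[
j-\tfrac12,\ j-\lambda_1,\ j-1-\nu_1,\ \dots,\ j-\lambda_p,\ j-1-\nu_p,\ j+\tfrac12 .
\]
After stage $M$ it returns to $M-\frac12$, which causes no packet.

Since $|\eta|\le1/4$, the output can hit a level only when $r$ is within $1/4$ of it. It certainly hits $j$ at the end of stage $j$. The word is therefore determined by which peaks of stage $j$ hit $j$ and which troughs hit $j-1$.

Suppose first that $\eta$ is a constant in the interior of a cell. Peak $m$ is a hit exactly when $\eta>\lambda_m$, and trough $m$ exactly when $\eta<\nu_m$. The first condition holds on a final range of indices and the second on an initial range. The sensor steps down once for each index in both ranges, that is, $f_j(\eta)$ times. Thus it sends the word of that cell.

For general $\eta$, a peak or trough has the same outcome as for the constant $\eta(0)$, unless its $\lambda_m$ or $\nu_m$ is within $\Delta/4$ of $\eta(0)$. At most one cell boundary is that close, and it is an interior one. By Lemma \ref{lem:code}, it is used by exactly one peak or trough in all the stages together. Either outcome gives the word of one of the two adjacent cells.
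\eproof

\subsection{Periodic Controller}
Fix $\theta_0\in\Theta$ and write $F=F(\theta_0)$, $H=H(\theta_0)$. Consider
\begin{equation}\label{eq:lin}
\dot X=FX+bU+d,
\end{equation}
where $cX$ is observed by a sensor with known levels $\ell+\mathbb Z$, $0\le\ell<1$. Packets sent before time $0$ may still be in transit.

\begin{lemma}\label{lem:per}
Let $J,\alpha>0$. There are $h,\kappa>0$ and integers $M,N$, independent of $\ell$, with $N/h<H/\ln\varphi+\alpha$, for which the following holds. There are a state $X^\sharp$, bounded uniformly in $\ell$, and a piecewise constant control law with an alarm, such that:
\begin{itemize}
\item[(a)] If $\|X(0)-X^\sharp\|\le\kappa$, and $\|d(t)\|\le\kappa$ whenever $|cX(t)|\le M+2$, then the alarm is never raised.
\item[(b)] In any run without an alarm, $U$ is bounded. Moreover, at most $N$ packets arrive in each interval $[kh,(k+1)h)$, $k\ge1$, and their levels lie in $[\ell,\ell+M]$.
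\end{itemize}
\end{lemma}
\proofnow
The pair $(e^{Fh},c)$ is observable for all $h$ outside a discrete set. Take such an $h>J+2$, let $K=\lceil2^{n+1}e^{Hh}\rceil+4$, and take $M$ and $N=N_K$ from Lemma \ref{lem:code}. For large $h$ we have $N/h<H/\ln\varphi+\alpha$. The numbers $\Delta$, $\kappa$ and $\tau\le1$ are chosen in Step 3.

\textbf{\emph{Step 1 (reference)}}: Let a smooth function $\rho$ start at rest and rise from $\ell-\frac12$ to $\ell+\frac12$ on $[0,1]$. On the $k$th \emph{probe} $[kh,kh+\tau]$, $k\ge1$, let
\[
\rho(t)=\begin{cases}\ell+r((t-kh)/\tau),&k\text{ odd},\\ \ell+M-r((t-kh)/\tau),&k\text{ even}.\end{cases}
\]
Elsewhere $\rho$ is constant. Write $F=A+gc$ and define
\[
\xi_1=\rho,\qquad\xi_{i+1}=\dot\xi_i-g_i\rho,\qquad U_0=\dot\xi_n-g_n\rho .
\]
Then $\dot\xi=F\xi+bU_0$. Put $X^\sharp=\xi(0)$. We apply a piecewise constant approximation of $U_0$ with error at most $\kappa$, plus a feedback term $v$. The error $e=X-\xi$ satisfies
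\[
\dot e=Fe+bv+\tilde d,\qquad\|\tilde d\|\le\|d\|+\kappa .
\]

\textbf{\emph{Step 2 (feedback and alarm)}}: At time $kh+J+1$, the controller decodes the packets received in $[kh,kh+J+1]$ by Lemma \ref{lem:probe}, with signs reversed for even $k$. This gives an estimate $\eta_k$ of $ce(kh)$. Set $\eta_k=0$ for $k\le0$. Let $\hat e_k$ be the unique solution of
\[
\dot{\hat e}_k=F\hat e_k+bv,\qquad c\hat e_k(ih)=\eta_i\quad(k-n<i\le k).
\]
On $[kh+J+1,kh+J+2]$, let $v$ steer $\hat e_k$ to zero. By controllability, $v$ can be taken piecewise constant and linear in $\hat e_k(kh+J+1)$. At all other times $v=0$.

For $k\ge1$, the alarm is raised in any of three cases: the packets received in $[kh,kh+J+1]$ do not trace a code word from $\ell$ to $\ell+M$ (a reflected one from $\ell+M$ to $\ell$ for even $k$); a packet arrives in $(kh+J+1,(k+1)h)$; or $\|\hat e_k(kh+J+1)\|>1$. This gives (b).

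\textbf{\emph{Step 3 (proof of (a))}}: Extend $e$ by zero for $t\le-1$ and linearly on $[-1,0]$. Then $\|\tilde d\|\le C\kappa$ as long as $|ce|\le1/2$. Suppose that this holds so far, and that $|\eta_i-ce(ih)|\le\Delta$ for $i\le k$. The difference $\tilde e=e-\hat e_k$ satisfies $\dot{\tilde e}=F\tilde e+\tilde d$, and $n$ consecutive samples of $c\tilde e$ are bounded by $\Delta$. Observability gives
\[
\|\tilde e(t)\|\le C_1(\Delta+\kappa),\qquad t\in[kh,(k+2)h].
\]
The absolute values of the coefficients of the characteristic polynomial of $e^{Fh}$ sum to at most $\prod_\lambda(1+|e^{\lambda h}|)\le2^ne^{Hh}$. By the Cayley--Hamilton theorem,
\[
|c\tilde e((k+1)h)|\le2^ne^{Hh}\Delta+C_1\kappa .
\]
Here $C_1\ge1$ depends only on $F$ and $h$. Take $\kappa=\Delta/C_1$.

On $[kh+J+2,(k+1)h+J+1]$ we have $\hat e_k=0$, and so $e=\tilde e$. In particular,
\[
|ce((k+1)h)|\le(2^ne^{Hh}+1)\Delta\le(K-2)\Delta/2 .
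\]
At the start of a steering interval, $\hat e_k=(e-\hat e_{k-1})-(e-\hat e_k)$ has norm at most $4C_1\Delta$. Hence $\|e\|$, $\|\dot e\|$ and $\|\hat e_k(kh+J+1)\|$ are at most $C_2\Delta$, where $C_2\ge1$ depends only on $F$ and $h$.

Choose $\tau=1/(4C_2)$, and choose $\Delta$ with $K\Delta\le1/2$ and $C_2\Delta\le1/4$. By continuity, $|ce|$ never reaches $1/2$. The sensor holds $\ell$ at time $1$ and afterwards sends packets only during probes. The packets sent up to time $1$ arrive before $h$. During probe $k+1$, the offset $ce$ moves by at most $\Delta/4$. So Lemma \ref{lem:probe} applies and gives $|\eta_{k+1}-ce((k+1)h)|\le\Delta$. Induction on $k$ proves (a).
\eproof

\subsection{Adaptive Law and Stability Analysis}
The periodic controller must be started close to a prescribed state. The next lemma, proved in the appendix, does this from any initial condition.

\begin{lemma}\label{lem:cap}
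Let $J>0$ and let $\mathcal B\subset\R^n$ be bounded. There are $C_0,\delta_0>0$ such that the following holds for $\delta\le\delta_0$, $\gamma\le1$, $\hat\theta\in\Theta$ and $x^\sharp\in\mathcal B$. At any time after $J+1$, the controller can start a procedure for \eqref{eq:plant} that ends in finite time, after finitely many updates of a piecewise constant input. If $\|\theta-\hat\theta\|\le\delta$, it ends with $\|x-x^\sharp\|\le C_0\delta$.
\end{lemma}

\begin{theorem}\label{thm:up}
Consider \eqref{eq:plant} and \eqref{eq:sod} under Assumption \ref{ass1}. For all $J,\epsilon,\alpha>0$ there are $\gamma,\delta>0$ and a controller with piecewise constant input, all independent of $\theta$, with the following property. For every $\theta\in\Theta$, every $x(0)$, every $w$ and all delays, $x$ and $u$ are bounded, Zeno behavior is excluded, $|y(t)|\le\epsilon$ for all large $t$, and
\[
\limsup_{t\to\infty}\frac{\mathcal N(t)}t\le\frac{H(\theta)}{\ln\varphi}+\alpha .
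\]
\end{theorem}
\proofnow
For $\hat\theta\in\Theta$, let $x^*,u^*$ solve $Ax^*+\psi(0)\hat\theta+bu^*=0$ and $cx^*=0$. Then $X=(x-x^*)/\gamma$ and $U=(u-u^*)/\gamma$ satisfy \eqref{eq:lin} with
\begin{align}
\gamma d={}&\psi'(0)(\theta-\theta_0)y+[\psi(y)-\psi(0)-\psi'(0)y]\theta\notag\\
&+[\psi(0)(\theta-\hat\theta)+w].\label{eq:d}
\end{align}
Each $\theta_0\in\Theta$ has a design from Lemma \ref{lem:per}, and a neighborhood on which
\[
(M+2)\|\psi'(0)(\theta-\theta_0)\|\le\frac\kappa3,\qquad\frac Nh<\frac{H(\theta)}{\ln\varphi}+\alpha .
\]
Keep finitely many designs whose neighborhoods cover $\Theta$. Choose $\gamma\le1$ so small that, for each of them, $(M+2)\gamma\le\epsilon$ and the second term of \eqref{eq:d} is at most $\kappa\gamma/3$ for $|y|\le(M+2)\gamma$ and $\theta\in\Theta$. The targets $x^\sharp=x^*+\gamma X^\sharp$ form a bounded set. Choose $\delta\le\delta_0$ so that $C_0\delta\le\kappa\gamma$ and $(\|\psi(0)\|+1)\delta\le\kappa\gamma/3$ for each design.

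A \emph{hypothesis} consists of a design and a point $\hat\theta$ of a finite $\delta$-net of $\Theta$. List the hypotheses in order of nondecreasing $N/h$. The controller applies $u=0$ until time $J+1$, by which time it knows the levels. It then takes the first hypothesis, runs Lemma \ref{lem:cap} with target $x^\sharp$, and starts the periodic controller. At each alarm it does the same with the next hypothesis.

Some hypothesis has $\theta$ in the neighborhood of its design and $\|\theta-\hat\theta\|\le\delta$. By \eqref{eq:d} and Lemma \ref{lem:per}(a), it never raises an alarm. The search therefore stops at this hypothesis or at an earlier one. In both cases the final design satisfies $N/h<H(\theta)/\ln\varphi+\alpha$.

Since delays are bounded, Lemma \ref{lem:per}(b) gives the rate bound, the boundedness of $u$, and $|y|\le(M+2)\gamma\le\epsilon$ for large $t$. Choose a column $k_0$ with $A-k_0c$ Hurwitz. Then
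\[
\dot x=(A-k_0c)x+k_0y+\psi(y)\theta+bu+w
\]
shows that $x$ is bounded. Hence $\dot y$ is bounded, and the times between packets are bounded below along each trajectory. The input has finitely many updates on each bounded interval.
\eproof

\begin{remark}
This controller is designed to attain a limit, and it is not economical in other respects. As $\alpha$ decreases or $J$ grows, the probes need more input updates and larger inputs, and the admissible $\delta$ shrinks. The search over hypotheses can cause a long and large transient.
\end{remark}

\subsection{Lower Bound on the Rate}
Any single word can be produced by a suitable input. The restriction is that one input cannot make nearby trajectories produce all $2^N$ words of length $N$.

\begin{lemma}\label{lem:count}
Let $\mathcal Y$ be a family of continuous outputs on $[0,J]$. Suppose that they start with the same held level, send distinct words of length $N$ during $(0,J]$, and satisfy $\max_t|y(t)-y'(t)|<\gamma$ for all $y,y'\in\mathcal Y$. Then:
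\begin{itemize}
\item[(a)] $\#\mathcal Y\le6\chi^N$.
\item[(b)] If the difference of any two distinct members has at most $s$ zeros, then
\[
\#\mathcal Y\le(Q+1)^{2s+1}\varphi^{N+1},\qquad Q=(N+1)(2N+1).
\]
\end{itemize}
\end{lemma}
\proofnow
Normalize the levels to $\mathbb Z$. The family is finite. Let $T_0=0$ and let $L_0$ be the initial level. Let $T_{j+1}$ be the first time after $T_j$ at which all members hold a common level $L_{j+1}\ne L_j$. If $T_m$ is the last such time, we obtain \emph{segments} $(T_j,T_{j+1}]$ for $j<m$, and a last segment $(T_m,J]$.

In segment $j$, all held levels lie in $\{L_j-1,L_j,L_j+1\}$. Indeed, suppose that the first exit from this set occurs at time $t$, say to $L_j+2$. Then every member exceeds $L_j+1$ at $t$ and shortly before. So all members hold $L_j+1$ shortly before $t$, and $T_{j+1}<t$.

It follows that $|L_{j+1}-L_j|=1$ and $m\le N$. In segment $j<m$, each word consists of \emph{excursions} ${+}{-}$ and ${-}{+}$, followed by one step to $L_{j+1}$. In the last segment the excursions are followed by at most one step. We give a word of length $i$ the weight $z^i$.

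\textbf{\emph{Part (a)}}: Suppose that segment $j$ ends with $+$, the other case being symmetric. Since $({+}{-})^k{+}={+}({-}{+})^k$, its trailing excursions ${+}{-}$ can be regarded as leading excursions ${-}{+}$ of the next segment. Do this for $j=0,\dots,m-1$ in turn. Each word is then a product of $m+1$ factors. In each of the first $m$ factors, the list of excursions is empty or ends with a prescribed one. The possible values of such a factor have total weight
\[
z\Big(1+\frac{z^2}{1-2z^2}\Big)=\frac{z(1-z^2)}{1-2z^2},
\]
which equals $1$ at $z=1/\chi$. The last factor has total weight $(1+2z)/(1-2z^2)<6$. Hence $\chi^{-N}\#\mathcal Y\le6$.

\textbf{\emph{Part (b)}}: A \emph{phase} of segment $j$ is a maximal subinterval on which not all members hold $L_j$. When a member sends $L_j+1$, all members exceed $L_j$. So none holds $L_j-1$ at that time or shortly before. The symmetric statement also holds. Thus only one of the levels $L_j\pm1$ is used in a phase, and we call the phase upper or lower accordingly.

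Let $g_j(y)\in[-N,N]$ be the number of upper phases of segment $j$ in which $y$ leaves $L_j$, minus the number of lower phases in which it does. Suppose that $y\le y'$ throughout the segment. Then $y'$ takes part in every upper phase in which $y$ does, and $y$ takes part in every lower phase in which $y'$ does. Therefore
\begin{equation}\label{eq:mono}
g_j(y)\le g_j(y'),
\end{equation}
with equality only if they take part in exactly the same phases.

We first count the vectors $(g_0(y),\dots,g_m(y))$. Such a vector is determined by the set of integer pairs $(j,i)$ with $|i|\le N$ and $g_j(y)\ge i$. There are at most $Q$ pairs in all. Recall that a family \emph{shatters} a set if it cuts out every subset of it. Sauer's lemma \cite{sauer} says that a family of subsets of a $Q$-element set which shatters no set of size $s+2$ has at most $(Q+1)^{s+1}$ members.

Here a shattered set cannot contain two pairs with the same $j$. Suppose that $s+2$ pairs with increasing $j$ were shattered. Take $y$ that cuts out the odd-numbered pairs and $y'$ that cuts out the even-numbered ones. Then $g_j(y)-g_j(y')$ alternates in sign along these segments. By \eqref{eq:mono}, $y-y'$ takes values of alternating signs in them, so it has at least $s+1$ zeros. This is excluded. Hence there are at most $(Q+1)^{s+1}$ vectors.

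Next, define the \emph{pattern} of $y$ in a segment as the list of sides, upper or lower, that it visits, with consecutive repetitions merged. There are at most $2N+1$ patterns, and the pattern is determined by the phases in which $y$ takes part. By the equality case of \eqref{eq:mono}, two members with the same vector have the same pattern in every segment where their difference has no zero. They can thus differ in at most $s$ segments. Comparing with one fixed member, we find at most $(Q+1)^s$ sequences of patterns for each vector.

Finally, fix a sequence of patterns and put $z=1/\varphi$. A letter that is not the last of its pattern stands for one or more equal excursions, of total weight $z^2/(1-z^2)<1$. In a segment $j<m$, the last letter stands for zero or more equal excursions and one step. Its total weight is
\[
z/(1-z^2)=1 .
\]
The last letter of the last segment has total weight at most $(z+z^2)/(1-z^2)=\varphi$. So at most $\varphi^{N+1}$ words of length $N$ have the given patterns. Multiplying the three counts proves (b).
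\eproof

To apply this to the plant, fix $\theta$ with $H(\theta)>0$ and write $F=F(\theta)$. Let $E$ be the unstable subspace of $F$, and $P$ the spectral projection onto it. By observability,
\[
|e|_J=\max_{0\le t\le J}|ce^{Ft}e|
\]
is a norm on $\R^n$. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:cone}
For each $J>0$ there are an inner-product norm and numbers $\mu,\varkappa>0$ with the following property. Let $\mathcal K=\{e:\|e-Pe\|\le\varkappa\|Pe\|\}$. If $\dot e=(F+g(t)c)e$, $\|g(t)\|\le\mu$ and $0\ne e(0)\in\mathcal K$, then:
\begin{itemize}
\item[(a)] $e(J)\in\mathcal K$ and $\|e^{-FJ}Pe(J)\|\ge\frac12\|Pe(0)\|$;
\item[(b)] $\frac12|e(0)|_J\le\max_{[0,J]}|ce|\le2|e(0)|_J$;
\item[(c)] if the unstable eigenvalues of $F$ are real, then $ce$ has at most $n^2$ zeros in $[0,J]$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:low}
Consider \eqref{eq:plant} and \eqref{eq:sod} under Assumption \ref{ass1}. Fix $\theta$ and write $H=H(\theta)$. Let $\beta=\varphi$ if the unstable eigenvalues of $F(\theta)$ are real, and $\beta=\chi$ otherwise. For every $J>0$ there is $\epsilon_0>0$ such that, for all $\gamma,\delta>0$, every controller that achieves an accuracy $\epsilon\le\epsilon_0$ has rate
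\begin{equation}\label{eq:low}
R\ge\frac H{\ln\beta}-C_n\frac{\ln(2+HJ)}J .
\end{equation}
The constant $C_n$ depends only on $n$. If $\psi$ is affine, no restriction on $\epsilon$ is needed.
\end{theorem}
\proofnow
We may assume that $H>0$ and $R<\infty$. Take two solutions with the same input and disturbance, and with outputs in $[-\epsilon,\epsilon]$. Their difference satisfies $\dot e=(F+g(t)c)e$, where
\[
\|g(t)\|\le\max_{|y|\le\epsilon}\|(\psi'(y)-\psi'(0))\theta\| .
\]
The right side tends to zero with $\epsilon$, and it vanishes for affine $\psi$. Choose $\epsilon_0$ so that Lemma \ref{lem:cone} applies.

Let the network deliver all packets sent in a \emph{slot} $(kJ,(k+1)J]$ at the end of that slot. Fix $x(0)$. The input during a slot then depends only on the words of the earlier slots.

\textbf{\emph{Step 1 (a starting time)}}: Fix $R'>R$. There are $t_0\in J\mathbb N$ and a disturbance on $[0,t_0]$ such that every continuation satisfies
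\begin{equation}\label{eq:all}
|y(t)|\le\epsilon,\qquad\mathcal N(t)\le R't\qquad(t\ge t_0).
\end{equation}
Otherwise we could extend the disturbance repeatedly, each time past a new violation. This would give one trajectory that violates \eqref{eq:all} at arbitrarily late times, contrary to the definitions of accuracy and rate. Put $t_k=t_0+kJ$.

\textbf{\emph{Step 2 (candidates)}}: Continue with $w=a$ on $(t_0,t_1]$ and $w=0$ afterwards, where $a$ ranges over the vectors of $E$ of length at most $\delta$. The states at $t_1$ for $a$ and $a'$ differ by
\[
\int_0^Je^{Ft}dt\,(a-a')+O(\sup\|g\|)\,\|a-a'\| .
\]
The integral is invertible on $E$. After decreasing $\epsilon_0$, independently of $\gamma$ and $\delta$, these differences lie in $\mathcal K$, and $a\mapsto Px(t_1)$ has a Lipschitz inverse. Its image therefore has positive outer Lebesgue measure in $E$. There are countably many words, so this remains true for the candidates that send some particular word in $(t_0,t_1]$. Keep only these.

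Inductively, let $\mathcal X_k$ be the set of states at $t_k$ of the remaining candidates. They have all sent the same words, and their differences lie in $\mathcal K$ by Lemma \ref{lem:cone}(a). In particular, $P$ is injective on $\mathcal X_k$. Let $V_k$ be the outer measure of $P\mathcal X_k$. Then $V_1>0$. By \eqref{eq:all} and Lemma \ref{lem:cone}(b), $\mathcal X_k$ has $|\cdot|_J$-diameter at most $4\epsilon$. So $V_k$ is bounded in $k$.

\textbf{\emph{Step 3 (words in one slot)}}: During $(t_k,t_{k+1}]$ all candidates receive the same input, and they start with the same held level. The outputs of those that send $N$ packets differ by at most $2(N+1)\gamma$. By Lemma \ref{lem:cone}(b), their states at $t_k$ form a set of $|\cdot|_J$-diameter at most $4(N+1)\gamma$. This set is covered by $(40N+41)^n$ balls of radius $\gamma/5$. Within one ball the outputs differ by at most $4\gamma/5$.

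Apply Lemma \ref{lem:count} in each ball to one representative of each word, with $s=n^2$ in the real case. The number of words of length $N$ is at most $C(N+1)^p\beta^N$, where $C$ and $p$ depend only on $n$. Let $\sigma=1/(1+HJ)$ and $z=e^{-\sigma}/\beta$. Summing over the words $\omega$ that occur, of length $|\omega|$, gives
\[
\sum_\omega z^{|\omega|}\le C\sum_{N\ge0}(N+1)^pe^{-\sigma N}\le C'\sigma^{-p-1}=:Z .
\]

\textbf{\emph{Step 4 (volume)}}: By countable subadditivity, some word $\omega_k$ is sent by a part of $\mathcal X_k$ whose projection has outer measure at least $V_kz^{|\omega_k|}/Z$. Keep these candidates. By Lemma \ref{lem:cone}(a), the map $e^{-FJ}Px(t_{k+1})\mapsto Px(t_k)$ is $2$-Lipschitz. The determinant of $e^{FJ}$ on $E$ is $e^{HJ}$. Hence
\[
V_{k+1}\ge2^{-n}e^{HJ}z^{|\omega_k|}V_k/Z .
\]
By \eqref{eq:all}, $\sum_{i<k}|\omega_i|\le R't_k$. Take logarithms, sum, divide by $k$ and let $k\to\infty$. Since $V_k$ is bounded,
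\[
R'J(\ln\beta+\sigma)\ge HJ-n\ln2-\ln Z .
\]
Now let $R'\downarrow R$. The bounds $HJ\sigma\le1$ and $\ln Z\le C\ln(2+HJ)$ give \eqref{eq:low}.
\eproof

The function $R^*$ is nondecreasing in $J$ and nonincreasing in $\epsilon$. So the limit
\[
R_\infty(\theta)=\lim_{J\to\infty}\lim_{\epsilon\to0}R^*(\theta,J,\epsilon)=\sup_{J,\epsilon}R^*(\theta,J,\epsilon)
\]
exists, and the two theorems give the following result.

\begin{corollary}\label{cor}
Under Assumption \ref{ass1},
\[
\frac{H(\theta)}{\ln\chi}\le R_\infty(\theta)\le\frac{H(\theta)}{\ln\varphi}.
\]
If the unstable eigenvalues of $F(\theta)$ are real, then
\[
R_\infty(\theta)=\frac{H(\theta)}{\ln\varphi},
\]
and this rate can be approached without knowing $\theta$.
\end{corollary}

\begin{remark}
The constants are $1/\ln2\approx1.443$, $1/\ln\chi\approx1.698$ and $1/\ln\varphi\approx2.078$. Thus $R_\infty(\theta)$ strictly exceeds the classical bound whenever $H(\theta)>0$, whatever the spectrum. With complex unstable modes, the number of zeros in Lemma \ref{lem:cone}(c) can grow linearly in $J$. This is why our proof does not give $\varphi$ in that case.
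\end{remark}

\section{Example}\label{sec:ex}
We first illustrate the encoding, with $\gamma=1$, $\Delta=0.1$ and the three vectors $(1,0)$, $(0,0)$, $(0,1)$. The function $r$ of Lemma \ref{lem:probe} moves monotonically between the values
\[
0.5,\quad1.15,\quad0.05,\quad1.95,\quad0.85,\quad2.5,\quad1.5 .
\]
For the offsets $-0.1$, $0$ and $0.1$, the sensor sends the levels $(1,0,1,2)$, $(1,2)$ and $(1,2,1,2)$, respectively. The order of the packets alone separates offsets that differ by a tenth of the threshold.

Now take the plant simulated in \cite{zuo}, with a disturbance added:
\[
\dot x_1=x_2+\theta\cos y+w_1,\qquad\dot x_2=u+\theta(y+1)+w_2,
\]
where $|\theta|\le1.5$. The characteristic polynomial of $F(\theta)$ is $\lambda^2-\theta$, so every unstable eigenvalue is real. Corollary \ref{cor} gives
\[
R_\infty(\theta)=\sqrt{\max\{\theta,0\}}\,/\ln\varphi .
\]
For $\theta=1$, a rate of $2.08$ packets per unit time suffices for every delay bound and every accuracy, if the disturbance is small enough. A rate of $2.07$ does not suffice when the delay bound is large and the accuracy is fine.

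\section{Conclusion}\label{sec:con}
We have studied the packet rate of a send-on-delta sensor without time stamps, for globally Lipschitz output-feedback systems with an unknown parameter and a small disturbance. When the unstable modes are real, the minimal rate tends to $H/\ln\varphi$ for fine accuracy and a large delay bound. In this limit, removing computation from the plant side costs the factor $\ln2/\ln\varphi$ over the data-rate theorem, and the unknown parameter adds nothing to the asymptotic rate. It remains open to find the exact constant for complex unstable modes, and the optimal rate when input updates are counted as well.

\appendix
\prooflater{Lemma \ref{lem:cap}}
Take $\delta\le1$. The constants $C$ depend only on $\psi$, $\Theta$, $J$ and $\mathcal B$. By time $J+1$ the controller has all packets sent in $[0,1]$. It therefore has a bound on $y$, and on $\psi(y)\theta+w$, over that interval. Observability of $(A,c)$ gives a bound on $x(0)$. Gronwall's inequality then gives a known bound on $x$ over any finite interval with known input, valid for all $\theta\in\Theta$. We describe one round of the procedure, starting at time $s$.

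\emph{Reading the output.} On $[s,s+1]$ apply $u=\pi^{(n)}$, where $\pi\ge0$ is a sum of spikes with disjoint supports in $(s,s+1)$. Each spike is a scaled B-spline of degree $n$, so it is unimodal and has a piecewise constant $n$th derivative. Whatever their number and heights, we make the spikes so narrow that $\int\pi\le\delta$. Then $e=x-[\pi,\dots,\pi^{(n-1)}]^{\rm T}$ satisfies
\begin{equation}\label{eq:spike}
\dot e=Ae+\psi(ce+\pi)\theta+w .
\end{equation}
Before choosing the spikes, the controller thus knows a number $B\ge1$ such that $|y|\le B$ on $[0,s]$ and, on $[s,s+1]$,
\[
|ce|\le B,\qquad|ce(t)-ce(t')|\le B|t-t'|+C\delta .
\]
Divide $[s,s+1]$ into pieces of length at most $\delta/B$. In each piece place spikes of heights $4B+4+i\delta$ for $0\le i\le\lceil\gamma/\delta\rceil$.

Each spike produces a packet of level at least $3B+3$, and between two spikes there is a packet of level at most $B+1$. The first kind requires $\pi\ge2B+3$ and the second $\pi\le2B+1$. By unimodality, the controller can identify the highest packet of each spike from the order of the packets alone.

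That packet carries the largest level not exceeding the maximum of $y$ on the spike. This maximum equals the height plus $ce(t)+O(\delta)$, for any $t$ in the piece. The heights sweep a whole threshold in steps of $\delta$. Hence the largest value of ``highest packet minus height'' within a piece is $ce(t)+O(\delta)$. At time $s+1+J$ the controller therefore knows $ce$ on $[s,s+1]$ to within $C\delta$.

\emph{Estimation.} Suppose that $\|\theta-\hat\theta\|\le\delta$. Using $\hat\theta$, the controller knows the forcing term of \eqref{eq:spike} with $L^1$ error at most $C\delta(1+\|x(s)\|)$. Observability of $(A,c)$ gives $x(s+1)=e(s+1)$ with an error of the same order. Apply $u=0$ on $[s+1,s+1+J]$ and integrate the model with parameter $\hat\theta$ over this interval. The result $\hat x$ satisfies
\[
\|\hat x-x(s+1+J)\|\le C\delta(1+\|x(s)\|).
\]

\emph{Steering.} On the next interval of length $\delta$, let $p$ be the polynomial of degree at most $2n-1$ for which $[p,\dots,p^{(n-1)}]^{\rm T}$ starts at $\hat x$ and ends at $x^\sharp$. Rescaling time shows that $|p|\le C(1+\|\hat x\|)$. Apply a piecewise constant input within $1$ of $p^{(n)}$. The derivative of $x-[p,\dots,p^{(n-1)}]^{\rm T}$ is then bounded by $C(1+\|x(s)\|)$. So the round ends in a state $x^+$ with
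\[
\|x^+-x^\sharp\|\le C\delta\,(1+\|x(s)-x^\sharp\|).
\]
Take $\delta_0$ with $C\delta_0\le1/2$. Let $D\ge1$ be a known bound on the initial distance to $x^\sharp$. After $\lceil\log_2(D/\delta)\rceil$ rounds the distance is at most $(2C+1)\delta$. The same finite sequence of operations is well defined when $\hat\theta$ is wrong.
\eproof

\prooflater{Lemma \ref{lem:cone}}
The spectral radius of $e^{-FJ}$ on $E$ is less than one, and that of $e^{FJ}$ on $\ker P$ is at most one. Choose an inner-product norm for which the product of the two operator norms is less than one. Then $e^{FJ}$ maps $\mathcal K$ into the cone with a strictly smaller $\varkappa$. The transition matrix of $F+gc$ is $e^{Ft}+O(\mu)$, uniformly on $[0,J]$. For any $\varkappa$, this gives (a) and (b) when $\mu$ is small.

For (c), we first show that there is $\tau_0>0$ such that, if $\|g\|\le1$, the output of a nonzero solution has at most $n-1$ zeros in any interval of length $\tau_0$. The argument is a form of P\'olya's factorization \cite{polya}. On a short interval the transition matrix $\Phi$ is close to $I$. So $\Phi=LU$, with $L$ unit lower triangular and $U$ upper triangular, both absolutely continuous. The vector $\zeta=L^{-1}e$ has $\zeta_1=ce$ and satisfies $\dot\zeta=G\zeta$, where
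\[
G=\dot UU^{-1}=L^{-1}(F+gc)L-L^{-1}\dot L .
\]
The first expression is upper triangular, and the second is $A$ plus a lower triangular matrix. Hence
\[
\dot\zeta_i=G_{ii}\zeta_i+\zeta_{i+1},\qquad\zeta_{n+1}=0 .
\]
If $\zeta_1$ has $n$ zeros, Rolle's theorem with an integrating factor gives $n-i+1$ zeros of $\zeta_i$. Then $\zeta_n,\dots,\zeta_1$ vanish identically in turn, which is a contradiction.

Now suppose that (c) fails along a sequence $\varkappa,\mu\to0$, and normalize $\|e(0)\|=1$. Along a subsequence, $ce$ converges uniformly to $ce^{Ft}e_\infty$, with $0\ne e_\infty\in E$. By observability this limit is nonzero. It solves a constant-coefficient equation of order at most $n$ with real characteristic roots, so it has at most $n-1$ zeros by Rolle's theorem. Eventually all zeros of $ce$ lie in at most $n-1$ intervals of length $\tau_0$. There are then at most $(n-1)^2$ of them, a contradiction. Thus (c) holds for some $\varkappa$ and all small $\mu$. Decreasing $\mu$ gives (a) and (b) as well.
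\eproof

\end{document}
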